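\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Opt}{\widehat{\mathsf{Opt}}_n}
\newcommand{\PI}{\widehat{\mathsf{PI}}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Coverage Rates for Prediction Bands\\ via Semi-Definite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang (2022) builds a prediction band from a minimum-trace semi-definite program. He bounds its miscoverage by $O(\rho\delta^{-1}\sqrt{\log(n)/n})$, where $\rho$ is the optimal value and the fitted variance is inflated by $1+\delta$. We determine the worst-case rate of the same band. Put $\Psi=\min\{n,\ \rho/\delta^2,\ \rho/\delta+\rho^2\}$. At fixed confidence the miscoverage is $O((\Psi/n)\log(\ee n/\Psi))$, and it can be $\Omega(\Psi/n)$ for all $n$, $\delta$ and $\rho\ge4$. The logarithm cannot be removed in general. For bounded $\rho$, the inflation needed for $95\%$ coverage is therefore of order $1/n$, in place of $n^{-1/2}$. It is of order $n^{-\tau}$ when the normalized kernel has eigenvalues $O(j^{-\tau})$. The upper bound needs no tail or eigenvalue condition, allows the mean to be learned jointly, and is distribution-free once the width is given a floor. The proof sparsifies the dual solution in order to locate the primal one.
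\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Prediction band, semi-definite programming, sum-of-squares, duality, fast rates.}

\section{Introduction}

A prediction band that is fitted to contain every training point must usually be widened before it contains new points. How much widening is needed? \citet{liang} studied this question for a nonparametric band defined by a semi-definite program (SDP) with optimal value $\Opt$. His main theorem states that, under three regularity assumptions and with probability $1-n^{-10}$, inflating the fitted variance by $1+\delta$ leaves a miscoverage of at most
\begin{equation}\label{eq:liang}
C\,\frac{\Opt\vee1}{\delta}\sqrt{\frac{\log n}{n}}\;.
\end{equation}
The bound uses no held-out data and is read off from the program itself. It calls for $\delta$ of order about $n^{-1/2}$, which Liang suggested might be optimal.

This paper finds the correct dependence on $n$, $\delta$ and $\Opt$ for the same band. We prove (a) an upper bound that is at most of the order of the square of \eqref{eq:liang}, and much smaller for small $\delta$, (b) a further improvement when the spectrum of the kernel decays, and (c) lower bounds that match at fixed coverage levels. The gain for small $\delta$ is a property of the minimizer. No argument that treats all feasible bands of comparable trace alike can give it.

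\subsection{Semi-definite Programs and Their Bands}

Let $(x_i,y_i)_{i=1}^n$ be i.i.d.\ from a distribution $\mathcal P$ on $\mathcal X\times\R$. Let $K^\sm,K^\sv$ be measurable positive semi-definite kernels, with feature maps $\phi^\sm_x,\phi^\sv_x$ into separable Hilbert spaces, and suppose $K^\sv(x,x)>0$. For $\gamma>0$, the operator form of Liang's program is
\begin{equation}\label{eq:sdp}
\begin{aligned}
\Opt:=\min_{\beta,\ A\succeq0}\quad&\gamma\|\beta\|^2+\tr A\\
\text{s.t.}\quad&\ip{\phi^\sv_{x_i}}{A\phi^\sv_{x_i}}\ge\big(y_i-\ip{\beta}{\phi^\sm_{x_i}}\big)^2,\qquad i=1,\dots,n.
\end{aligned}
\end{equation}
Minimizers are supported on the spans of the observed features, so this is a finite SDP. We call the case $K^\sm\equiv0$ the \emph{variance-only program}. It is the case treated by \eqref{eq:liang}; a predictor fixed in advance is handled by subtracting it from $y$. Throughout,
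\[
K:=K^\sv+\gamma^{-1}K^\sm .
\]
A minimizer $(\widehat\beta,\widehat A)$ gives $\widehat\sm(x)=\ip{\widehat\beta}{\phi^\sm_x}$ and $\widehat\sv(x)=\ip{\phi^\sv_x}{\widehat A\phi^\sv_x}$. Liang's band, and its version with a floor $\xi>0$, are
\[
\PI(x,\delta)=\Big[\widehat\sm(x)\pm\sqrt{(1+\delta)\widehat\sv(x)}\Big],\qquad
\PI_\xi(x,\delta)=\Big[\widehat\sm(x)\pm\sqrt{\max\{(1+\delta)\widehat\sv(x),\ \xi K(x,x)\}}\Big].
\]
The \emph{miscoverage} of a band is the probability, given the training data, that it misses a fresh pair $(\bx,\by)\sim\mathcal P$. Minimizers need not be unique. A \emph{solver} is any measurable rule that returns a minimizer together with Lagrange multipliers $\widehat\lambda_1,\dots,\widehat\lambda_n\ge0$.

\subsection{A Solvable Illustration}\label{sec:illus}

Take the variance-only program with $\by=\pm1$, $\mathcal X=\{1,\dots,N\}$ and
\begin{equation}\label{eq:star}
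\phi_j=\sqrt{1-s}\,\mathbf u_0+\sqrt s\,\mathbf u_j,
\end{equation}
where $s\in(0,1)$ and the $\mathbf u_j$ are orthonormal. Suppose $\ell\ge1$ distinct covariates are seen. Put $\kappa=(1-s)\ell+s$, and let $M=\kappa^{-1}\sum\phi_j\phi_j^\top$ and $w=\kappa^{-1}\sum\phi_j$, with sums over the seen $j$. The top eigenvalue of $M$ is $1$; it is simple and has eigenvector $w$. Every feasible $A$ satisfies $\tr A\ge\tr(AM)\ge\ell/\kappa$, with equality throughout exactly for $A=ww^\top$. Hence
\begin{equation}\label{eq:starsol}
\Opt=\frac\ell\kappa\le\frac1{1-s},\qquad \widehat\sv(j)=\Big(1+\frac{s}{(1-s)\ell}\Big)^{-2}\quad\text{for unseen }j.
\end{equation}

Now let $s=1/2$ and let $\bx$ be uniform on $N=2n$ points, so that $\ell$ is typically of order $n$. The band covers everything once $\delta\ge3/\ell$. In contrast, consider $w'=\sqrt2\,(\mathbf u_0-\delta\sum_{j\text{ unseen}}\mathbf u_j)$ with $\delta=n^{-1/2}$. The operator $w'w'^\top$ is feasible and has trace at most $6$, yet its inflated band misses half of the population. So uniform bounds must stop at $\delta\asymp n^{-1/2}$, while the minimizer reaches $\delta\asymp 1/n$. We show that the minimizer behaves this way for every kernel.

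\subsection{Duality, Sparsification and Connections to Literature}

\paragraph{Three Observable Quantities}
Our bound is stated in terms of the rescaled optimal value, the mass of the dual solution, and the rank:
\[
\widehat\rho:=1\vee\frac{\Opt}{\xi},\qquad \widehat d:=1\vee\sum_{i=1}^n\widehat\lambda_iK(x_i,x_i),\qquad \widehat r:=1\vee\operatorname{rank}\widehat A .
\]
The dual operator $M=\sum_i\widehat\lambda_i\,\phi^\sv_{x_i}\otimes\phi^\sv_{x_i}$ has trace at most $\widehat d$ and satisfies $M\widehat A=\widehat A$. Thus $\widehat A$ lives on a subspace of dimension at most $\widehat d$. That subspace can depend on all $n$ observations. The main step of the proof shows that a subsample drawn according to the multipliers identifies it well enough.

\paragraph{Tools from Earlier Work}
The subsampling is Maurey's empirical method \citep{pisier}. We combine it with the transductive PAC-Bayes argument of \citet{catoni}, the Gaussian perturbation of \citet{lst}, and random projection as used for margin bounds by \citet{gkl}. The reduction to observations with large residuals is a variant of the conditional quantile step of \citet{liang}.

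\subsection{Literature Review}

\paragraph{Sum-of-Squares Bands}
The model for $\widehat\sv$ is the kernel sum-of-squares model studied by \citet{mbr}. \citet{fan} replace the trace by the average squared width and allow general function classes. For classes of infinite VC dimension, their Theorem~3.5 bounds the miscoverage by $2\mathcal R_n/\delta+\sqrt{2t/n}$ with probability $1-\ee^{-t}$, where $\mathcal R_n$ is a Rademacher complexity and the inflation is additive. This again requires $\delta\gtrsim n^{-1/2}$. \citet{allain25,allain26} develop scalable and asymmetric variants. Their coverage comes from split conformal prediction \citep{vovk}, which rescales the band on a second sample. We know of no earlier rate better than \eqref{eq:liang} stated for \eqref{eq:sdp}, and of no earlier lower bound.

\paragraph{Margin Theory and Scenario Optimization}
General fast-rate margin bounds \citep{sst,lauer} scale as $1/(\delta^2n)$ up to logarithms. They hold for all feasible points of bounded norm, so by Section~\ref{sec:illus} they cannot give $1/(\delta n)$. The term $\widehat\rho/\delta^2$ in our theorem is of this kind, and the terms involving $\widehat d$ are not. Bounds that count support constraints \citep{campi} concern $\delta=0$, where the illustration has miscoverage at least $1/2$. Closest in spirit are analyses of the support vector machine through its multipliers: the leave-one-out bounds of \citet{vc} and the sharp high-probability bound of \citet{hk}. They treat a strongly convex objective, whose minimizer is a linear function of the multipliers. The trace objective is linear, and the multipliers do not determine $\widehat A$. This freedom is the source of the term $\rho^2$, which we show to be necessary.

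\section{Theory for Coverage}

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator of the normalized kernel $K(x,x')/\sqrt{K(x,x)K(x',x')}$ under the law of $\bx$, and let $\Lambda_J=\sum_{j>J}\mu_j$. The letters $C,c$ denote positive constants, absolute unless a subscript or the text says otherwise. We keep Liang's labels for the following conditions.
\begin{itemize}
\item[\textsf{[S1]}] (Spectral decay) $\mu_j\le C_0j^{-\tau}$ for all $j$, for some $\tau>1$ and $C_0>0$.
\item[\textsf{[S2]}] (Non-degenerate noise) $\Pr[(\by-a)^2>\xi K(x,x)\mid\bx=x]>\eta$ for all $x\in\mathcal X$ and $a\in\R$, for some $\eta\in(0,1)$. In the variance-only program only $a=0$ is required.
\item[\textsf{[S3]}] (Light tails) $\Pr[\by^2>sK(\bx,\bx)]\le\exp(-c_0s^\omega)$ for all $s\ge1$, for some $\omega,c_0>0$.
\end{itemize}

\paragraph{Discussion of Assumptions}
The bound \eqref{eq:liang} assumes all three conditions and a bounded kernel. Theorem~\ref{thm:main} uses only \textsf{[S2]}, and its first part uses none. Liang states \textsf{[S1]} without normalizing the kernel, which is equivalent when $K(x,x)$ is bounded above and away from zero. The normalization matters otherwise: multiplying $K$ and $\by^2$ by a small constant shrinks the unnormalized spectrum but changes neither $\Opt$ nor the coverage.

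\begin{theorem}\label{thm:main}
Fix a solver, $\xi>0$, $\delta\in(0,1]$ and $t\ge1$. With $J$ ranging over integers, define
\[
\widehat\Psi:=\min\Bigg\{n,\quad\frac{\widehat\rho}{\delta^2},\quad\frac{(\widehat\rho\,\widehat d\,)^{1/2}}{\delta}+\widehat d\,\widehat r,\quad
\min_{J\ge t}\bigg[\frac{n\Lambda_J}{J}\cdot\frac{(\widehat\rho\,\widehat d\,)^{1/2}}{\delta}+(\widehat d+J)\,\widehat r\bigg]\Bigg\}.
\]
\begin{enumerate}
\item[(a)] For every distribution $\mathcal P$, with probability at least $1-\ee^{-t}$ on the training data,
\[
\Pr_{(\bx,\by)\sim\mathcal P}\big[\by\in\PI_\xi(\bx,\delta)\big]\ \ge\ 1-C\,\frac{\widehat\Psi\log(\ee n/\widehat\Psi)+t}{n}.
\]
\item[(b)] Under \textsf{[S2]}, on the same event, the same bound holds for $\PI(\bx,\delta)$ with $C/\eta$ in place of $C$.
\item[(c)] Always $\widehat r\le\widehat d$. In the variance-only program under \textsf{[S2]}, $\widehat d\le2(\widehat\rho+t)/\eta$ with probability at least $1-\ee^{-t}$.
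\end{enumerate}
\end{theorem}

\subsection{What the Theorem Entails}

In this subsection we consider the variance-only program under \textsf{[S2]}.

\paragraph{Coverage}
For $n\ge2$ and $t=10\log n$, the term $\widehat\rho/\delta^2$ alone gives miscoverage at most
\[
C_{\xi,\eta}\,\frac{(\Opt\vee1)\log n}{\delta^2n}.
\]
Up to the constant, this is the square of \eqref{eq:liang} divided by $\Opt\vee1$. The remaining terms improve it for small $\delta$. By part (c), with probability at least $1-\ee^{-t}$,
\begin{equation}\label{eq:simple}
\widehat\Psi\le C_\eta\min\Big\{\frac{\widehat\rho}{\delta^2},\ \frac{\widehat\rho+t}{\delta}+(\widehat\rho+t)^2\Big\}.
\end{equation}
Under \textsf{[S1]} we have $\Lambda_J\le C_0J^{1-\tau}/(\tau-1)$. On the same event, the choice $J=\lceil t+(n/\delta)^{1/(\tau+1)}\rceil$ then gives
\begin{equation}\label{eq:spectral}
\widehat\Psi\le C_{\eta,\tau,C_0}\Big[(\widehat\rho+t)\,(n/\delta)^{1/(\tau+1)}+(\widehat\rho+t)^2\Big].
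\end{equation}
So if $\widehat\rho$ and $t$ are bounded and $n$ is large, $\delta=O(1/n)$ gives $95\%$ coverage. Under \textsf{[S1]}, $\delta=O(n^{-\tau})$ does. Neither statement hides a logarithm.

\paragraph{Optimality}
Call a variance-only problem \emph{elementary} if $\mathcal X$ is finite, $K(x,x)=1$, and $\by$ is a random sign independent of $\bx$. Such a problem satisfies \textsf{[S2]} with $\xi=1/2$ and any $\eta$, and \textsf{[S3]} with any constants. After the rescaling described above, it also satisfies Liang's form of \textsf{[S1]} with any prescribed constants.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $\delta\in(0,1]$, and let $R$ be the miscoverage of $\PI(\cdot,\delta)$.
\begin{enumerate}
\item[(a)] For every $\rho\ge4$ there is an elementary problem with $\Opt\le\rho$ always, such that for every solver, with probability at least $1/2$,
\[
R\ge\frac cn\min\Big\{n,\ \frac\rho{\delta^2},\ \frac\rho\delta+\rho^2\Big\}.
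\]
\item[(b)] For every $\tau>1$ there is an elementary problem with $\mu_j\le2^\tau j^{-\tau}$ and $\Opt\le3$ always, such that for every solver, with probability at least $1/2$,
\[
R\ge\frac1{8n}\Big\lfloor\min\big\{n,\ 1/\delta,\ (n/\delta)^{1/(\tau+1)}\big\}\Big\rfloor .
\]
\item[(c)] There is a sequence of sample sizes, elementary problems and solvers along which $n/\Opt\to\infty$ and, for $\delta=1$ and with probability tending to one, $R\ge c\,(\Opt/n)\log(n/\Opt)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:lower}. Fix $\xi=\eta=1/2$, a confidence above $1/2$, and a small enough target miscoverage. By part (a) and \eqref{eq:simple}, the worst-case sample size needed by the band is, up to constant factors,
\[
\min\{\rho/\delta^2,\ \rho/\delta+\rho^2\}\ \asymp\
\begin{cases}
\rho/\delta^2,&\rho^{-1/2}\le\delta\le1,\\
\rho^2,&\rho^{-1}\le\delta\le\rho^{-1/2},\\
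\rho/\delta,&\delta\le\rho^{-1}.
\end{cases}
\]
Part (b) matches \eqref{eq:simple}--\eqref{eq:spectral} for bounded $\widehat\rho$ and $t$. The constructions give $R\ge1/8$ when $\delta\le1/n$, and under \textsf{[S1]} when $\delta\le n^{-\tau}$. So both inflation rates for $95\%$ coverage are exact. Part (c) shows that the logarithm in Theorem~\ref{thm:main} cannot be deleted.

\paragraph{Data Adaptivity}
The first three entries of $\widehat\Psi$ are computed from the solver's output. Applying the theorem at $\delta=2^{-j}$ with $t+2\log(j+2)$ in place of $t$ makes it simultaneous over $j\ge0$, so $\delta$ may be chosen from the data. If $\mathcal X$ is compact, $K$ is continuous and $\by$ is bounded, then $\widehat\rho,\widehat d,\widehat r$ are bounded uniformly in $n$ (Prop.~\ref{prop:opt}). Liang's theorem also asserts that $\Opt$ is polylogarithmic in $n$. This is true under \textsf{[S3]} for compact $\mathcal X$ and continuous $K$, but it does not follow from \textsf{[S1]}--\textsf{[S3]} alone. Prop.~\ref{prop:opt} shows that the correct general order is $n^{1/\tau}$, up to logarithms.

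\subsection{Intuition and Proof}

Write $\widehat A=W^\top W$, so that $WM=W$. Averaging $m$ sampled terms of $M$ gives an operator $\widetilde M$ with $\|W-W\widetilde M\|_F^2\lesssim\widehat\rho\,\widehat d/m$, in units where $\xi=1$. Since $\widetilde M$ has only $O(\widehat d)$ eigenvalues above $1/2$, we can describe $W$ by $m$ data points, $O(\widehat d\,\widehat r)$ real parameters, and a small remainder. At resolution $\delta$ the remainder has complexity $\widehat\rho\,\widehat d/(m\delta^2)$. Balancing this against $m$ turns $\delta^{-2}$ into $\delta^{-1}$. We now give the full proof of Theorem~\ref{thm:main}, dropping the hats on $\rho,d,r,\Psi$.

\paragraph{Step 1: Normalization}
Put $\phi_x=\phi^\sv_x/\sqrt{K(x,x)}$ and $\psi_x=\phi^\sm_x/\sqrt{\gamma K(x,x)}$, so that $\Phi_x=(\psi_x,\phi_x)$ is a unit vector. Replace $y$ by $y/\sqrt{\xi K(x,x)}$, and set
\[
b=\sqrt{\gamma/\xi}\;\widehat\beta,\qquad A=\widehat A/\xi=W^\top W,\qquad\lambda_i=\widehat\lambda_iK(x_i,x_i),
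\]
where $W$ maps into $\R^r$. For any data point write $e_i=y_i-\ip b{\psi_i}$ and $v_i=\|W\phi_i\|^2$. Training points satisfy $e_i^2\le v_i$, and $\PI_\xi$ misses a point exactly when $e_i^2>\max\{(1+\delta)v_i,1\}$. With sums over training points and $M=\sum\lambda_i\phi_i\phi_i^\top$, Prop.~\ref{prop:kkt} gives $M\preceq I$ and
\begin{equation}\label{eq:kkt}
b=\sum\lambda_ie_i\psi_i,\quad WM=W,\quad\sum\lambda_i\le d,\quad\sum\lambda_ie_i^2=\sum\lambda_iv_i=\tr A,\quad\|b\|^2+\tr A\le\rho .
\end{equation}

\paragraph{Step 2: A Pooled Sample}
Draw a \emph{pool} of $2n$ i.i.d.\ points. Independent fair coins select one index from each pair $\{i,n+i\}$. The selected indices form the training set $S$, and the others form an independent test sample.

Let $\epsilon_0=1$ and $\epsilon_J^2=n\Lambda_J/J$ for $J\ge1$. The operator $\E[\Phi_\bx\otimes\Phi_\bx]$ has eigenvalues $\mu_j$. If $V_J$ is spanned by its top $J$ eigenvectors, then $\E\operatorname{dist}(\Phi_\bx,V_J)^2=\Lambda_J$, and so $\Pr[\operatorname{dist}(\Phi_\bx,V_J)>\epsilon_J]\le J/n$. The number $X_J$ of pool points farther than $\epsilon_J$ from $V_J$ therefore satisfies
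\[
\Pr[X_J\ge6J]\le \ee^{-6J}\,\E\,\ee^{X_J}\le\ee^{-6J+2(\ee-1)J}\le\ee^{-5J/2}.
\]
Call the pool \emph{regular} if $X_J<6J$ for all integers $J\ge t$. As $t\ge1$, this fails with probability at most $\ee^{-t}/4$. Add the far points to $V_J$ to obtain $V_J'$, and set $V_0'=\{0\}$. For a regular pool, and for $J=0$ or $J\ge t$,
\begin{equation}\label{eq:subspace}
\dim V_J'\le7J,\qquad\operatorname{dist}(\Phi_i,V_J')\le\epsilon_J\quad\text{for all }i\le2n .
\end{equation}
In Steps 3--5 a regular pool is fixed, and only the coins are random.

\paragraph{Step 3: Charts}
A \emph{chart} consists of an integer $p\ge0$ and a family $(a_i,g_i,f_i,h_i)_{i\le2n}$, where $a_i\in\R$, $g_i\in\R^p$, and $f_i,h_i$ lie in the unit ball of $\R^{2n}$. It \emph{represents $(b,W)$ at level $m$} if $pr\le14m$ and there are vectors $\theta,w$ and matrices $\Theta,\Delta$ such that, for all $i\le 2n$,
\begin{equation}\label{eq:chart}
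\ip b{\psi_i}=a_i+\ip\theta{g_i}+\ip w{f_i},\qquad W\phi_i=\Theta g_i+\Delta h_i,\qquad\|w\|^2+\|\Delta\|_F^2\le9m\delta^2 .
\end{equation}
For $1\le m\le n$ write $L=\log(\ee n/m)\ge1$. Prop.~\ref{prop:charts} provides a list $\mathcal C_m$ of at most $\ee^{CmL}$ charts, each with $p\le14m$, that depends on the pool but not on the coins. Whenever $\Psi<n$ and $m=\lceil\Psi\rceil$, some chart in $\mathcal C_m$ represents the solution at level $m$.

\paragraph{Step 4: A Prior on Subsets of the Pool}
Define a law $\pi$ as follows. Choose $m\in\{1,\dots,n\}$ with probability proportional to $2^{-m}$, and then a uniform chart from $\mathcal C_m$. Set
\begin{equation}\label{eq:k}
k_0=\lceil10^5L/\delta^2\rceil,\qquad\sigma^2=1/k_0,\qquad k=\min\{k_0,\lfloor14m/p\rfloor\}\ge1,
\end{equation}
with $k=k_0$ if $p=0$. Draw $G_0\in\R^{2n}$ and $G\in\R^{k\times2n}$ with independent $N(0,\sigma^2)$ entries. Each parameter $(\theta',\Theta')\in\R^p\times\R^{k\times p}$ defines
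\[
\widetilde e_i=y_i-a_i-\ip{\theta'}{g_i}-\ip{G_0}{f_i},\qquad\widetilde v_i=\|\Theta'g_i+Gh_i\|^2-k\sigma^2\|h_i\|^2,
\]
and hence the set $E$ of indices $i\le2n$ with
\begin{equation}\label{eq:flag}
1+\widetilde v_i<(1-\delta/8)(1+\widetilde e_i^{\,2}).
\end{equation}
Finally, choose $E$ uniformly among the distinct sets obtained as $(\theta',\Theta')$ varies.

There are at most $\ee^{CmL}$ such sets. Indeed, \eqref{eq:flag} is a quadratic inequality in $(k+1)p\le28m$ variables. By Warren's theorem, in the form given by \citet{gj}, $N$ polynomials of degree at most two in $q\le N$ real variables have at most $(16\ee N/q)^q$ sign patterns. Apply this with $N=2n$ and $q=28m$, or use the bound $2^{2n}$ if $28m>2n$.

Define $F(E)=\log(3/2)\,|E\setminus S|-\log(2)\,|E\cap S|$. For fixed $E$, the expectation of $\ee^{F(E)}$ over the coins is a product over pairs. A pair that meets $E$ in zero, one or two indices contributes $1$, $1$ or $3/4$. Since $\pi$ does not depend on the coins, Markov's inequality gives $\int\ee^F\,d\pi\le4\ee^t$ with probability at least $1-\ee^{-t}/4$. On this event, the Donsker--Varadhan inequality gives
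\begin{equation}\label{eq:dv}
\int F\,d\varrho\le\mathrm{KL}(\varrho\,\|\,\pi)+t+\log4\qquad\text{for all laws }\varrho\text{ simultaneously}.
\end{equation}

\paragraph{Step 5: The Posterior}
Suppose $\Psi<n$. Let $m=\lceil\Psi\rceil$, and take a chart in $\mathcal C_m$ and $(\theta,\Theta,w,\Delta)$ as in \eqref{eq:chart}. If $r\le k$, let $\Pi:\R^r\to\R^k$ be an isometric embedding. Otherwise $k=k_0$, because $pr\le14m$, and we let $\Pi\in\R^{k\times r}$ have independent $N(0,1/k_0)$ entries.

Given $\Pi$, the law $\varrho_\Pi$ selects this $m$ and this chart. It sets $G_0=w+\sigma Z_0$ and $G=\Pi\Delta+\sigma Z$, where $Z_0,Z$ are independent standard Gaussian arrays. It then selects the set $E$ defined by $(\theta',\Theta')=(\theta,\Pi\Theta)$. Each of the three discrete choices contributes at most $CmL$ to the relative entropy. As $\E\|\Pi\Delta\|_F^2=\|\Delta\|_F^2$, the chain rule gives
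\[
\E_\Pi\,\mathrm{KL}(\varrho_\Pi\,\|\,\pi)\le CmL+\frac{\|w\|^2+\|\Delta\|_F^2}{2\sigma^2}\le CmL+\frac92m\delta^2k_0\le C'mL .
\]
Under $\varrho_\Pi$, \eqref{eq:chart} gives
\[
\widetilde e_i=e_i-\sigma\ip{Z_0}{f_i},\qquad\widetilde v_i=\|\Pi W\phi_i+\sigma Zh_i\|^2-k\sigma^2\|h_i\|^2 .
\]
By Prop.~\ref{prop:perturb}, over the randomness of $(\Pi,Z_0,Z)$, each training point lies in $E$ with probability at most $m/(2n)$. Each missed test point lies in $E$ with probability at least $1/2$. Let $H$ be the number of missed test points. Averaging \eqref{eq:dv} over $\Pi$ yields
\[
\tfrac12\log(3/2)\,H-\tfrac12m\log2\le C'mL+t+\log4 .
\]
Thus $H\le T:=C''(mL+t)$.

\paragraph{Step 6: Conclusion}
Steps 2--5 show that $\Pr[\Psi<n,\ H>T]\le\ee^{-t}/2$, where $T$ depends only on the training data. Let $R$ be the miscoverage of $\PI_\xi$. Given the training data, $H$ is binomial with parameters $(n,R)$, so $H\ge\lfloor nR\rfloor$ with probability at least $1/2$ \citep{kb}. It follows that $\Pr[\Psi<n,\ nR>T+1]\le\ee^{-t}$. Since $\Psi\ge1$, we have $mL\le2\Psi\log(\ee n/\Psi)$. This proves (a), the case $\Psi=n$ being trivial.

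For (b), fix the training data and $x$. If the floor is inactive at $x$, the two bands agree there. If it is active, \textsf{[S2]} says that $\PI_\xi$ misses with conditional probability above $\eta$. In both cases
\[
\Pr[\by\notin\PI(x,\delta)\mid\bx=x]\le\eta^{-1}\,\Pr[\by\notin\PI_\xi(x,\delta)\mid\bx=x].
\]
Integrating over $x$ proves (b).

For (c), the identity $WM=W$ gives $\operatorname{rank}A\le\tr M\le d$. In the variance-only program the $\phi_i$ are unit vectors. Condition on the covariates, and let $\lambda^*$ maximize $\sum\lambda_i$ over
\[
\Big\{\lambda\ge0:\ \sum\lambda_i\phi_i\phi_i^\top\preceq I\Big\}\subseteq[0,1]^n .
\]
The maximum $D^*$ is at least $d$, and $\lambda^*$ does not depend on the responses. By feasibility of $A$,
\[
Y:=\sum\lambda_i^*\mathbf 1\{y_i^2>1\}\le\sum\lambda_i^*v_i\le\tr A\le\rho .
\]
By \textsf{[S2]} and the inequality $1-\ee^{-s}\ge s/2$ on $[0,1]$, the conditional expectation of $\ee^{-Y}$ is at most $\ee^{-\eta D^*/2}$. Hence $Y\ge\eta D^*/2-t$ with probability at least $1-\ee^{-t}$, which proves (c). \hfill$\square$

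\section{Summary}

The minimum-trace band covers new data much better than a general feasible band of similar trace. At fixed confidence and a fixed high coverage level, its worst-case sample size is of order $\min\{\rho/\delta^2,\rho/\delta+\rho^2\}$. With a bounded optimal value, the required inflation is of order $1/n$ in general and $n^{-\tau}$ under spectral decay. The upper bound in terms of $\widehat\rho,\widehat d,\widehat r$ also holds when the mean and the variance are learned together.

The results have three limits. The constants are large, so split calibration remains the practical way to reach a prescribed level in small samples. The lower bounds concern this band and not all procedures. Finally, we have shown that \eqref{eq:spectral} is sharp in $n$ and $\delta$, but not that it is sharp in $\rho$.

\appendix
\section{Appendix}

\subsection{Remaining Propositions}

\begin{proposition}[Optimality conditions]\label{prop:kkt}
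Program \eqref{eq:sdp} has a minimizer. Every minimizer has Lagrange multipliers $\widehat\lambda_i\ge0$. With $\widehat e_i=y_i-\widehat\sm(x_i)$ and $M=\sum\widehat\lambda_i\phi^\sv_{x_i}\otimes\phi^\sv_{x_i}$, they satisfy
\[
\gamma\widehat\beta=\sum\widehat\lambda_i\widehat e_i\phi^\sm_{x_i},\qquad M\preceq I,\qquad M\widehat A=\widehat A,\qquad\sum\widehat\lambda_i\widehat e_i^{\,2}=\sum\widehat\lambda_i\widehat\sv(x_i)=\tr\widehat A .
\]
\end{proposition}

\begin{proof}
Project $\beta$ and compress $A$ to the spans of the observed features. This preserves the constraints, and it strictly lowers the objective unless nothing changes. So the program is finite-dimensional, convex and coercive. It is strictly feasible because $K^\sv(x_i,x_i)>0$. Hence a minimizer and multipliers exist, and the minimizer minimizes the Lagrangian
\[
\gamma\|\beta\|^2+\sum\widehat\lambda_i\big(y_i-\ip\beta{\phi^\sm_{x_i}}\big)^2+\tr\big((I-M)A\big)
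\]
over $\beta$ and $A\succeq0$. This gives the first three relations. The last follows from complementary slackness and $\tr(M\widehat A)=\tr\widehat A$.
\end{proof}

\begin{proposition}[Few charts suffice]\label{prop:charts}
Fix a regular pool and $1\le m\le n$, and let $L=\log(\ee n/m)$. There is a nonempty list $\mathcal C_m$ of at most $\ee^{CmL}$ charts, each with $p\le14m$, that has the following property. For every training set $S$, every solution with $\Psi<n$ and $\lceil\Psi\rceil=m$ is represented at level $m$ by a member of $\mathcal C_m$.
\end{proposition}

\begin{proof}
We construct the $f_i$ and $h_i$ in the unit balls of the feature spaces. Each family spans at most $2n$ dimensions, so it embeds isometrically in $\R^{2n}$. Restricting $w$ and $\Delta$ to these spans does not increase their norms.

If $\rho/\delta^2\le m$, use the chart $p=0$, $a_i=0$, $f_i=\psi_i$, $h_i=\phi_i$, with $w=b$ and $\Delta=W$. We always include this chart in the list. Otherwise, for $J=0$ or for some $J\ge t$, and with $\epsilon=\epsilon_J$,
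\begin{equation}\label{eq:budget}
(d+J)r\le m,\qquad\epsilon^2\sqrt{\rho d}\le m\delta .
\end{equation}
Let $V^\sm,V^\sv$ be the images of $V_J'$ under the two coordinate projections. Let $Q^\sm,Q^\sv$ project onto their orthogonal complements. By \eqref{eq:subspace}, $V^\sm$ and $V^\sv$ have dimension at most $7J$, and $\|Q^\sm\psi_i\|,\|Q^\sv\phi_i\|\le\epsilon$ for all $i\le2n$. If $\epsilon=0$, every vector divided by $\epsilon$ below is zero, and we define the quotient to be zero.

\emph{The mean.} Put $f_i=Q^\sm\psi_i/\epsilon$. By \eqref{eq:kkt}, $\epsilon Q^\sm b=\sum_{i\in S}\epsilon^2\lambda_ie_if_i$. By Cauchy--Schwarz and \eqref{eq:budget}, the absolute values of these coefficients sum to at most $\epsilon^2\sqrt{\rho d}\le m\delta$. Thus $\epsilon Q^\sm b=m\delta\,\E\zeta$ for a random element $\zeta$ of $\{0,\pm f_1,\dots,\pm f_{2n}\}$. For independent copies $\zeta_1,\dots,\zeta_m$, the vector
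\[
w=\epsilon Q^\sm b-\delta\sum_{l=1}^m\zeta_l
\]
has $\E\|w\|^2\le m\delta^2$. Fix an outcome with $\|w\|^2\le m\delta^2$, and put $a_i=\delta\sum_l\ip{\zeta_l}{f_i}$. Then, for all $i\le2n$,
\begin{equation}\label{eq:meanrep}
\ip b{\psi_i}=a_i+\ip b{(I-Q^\sm)\psi_i}+\ip w{f_i}.
\end{equation}

\emph{The variance.} Let $D=\lceil d\rceil\le2d$. Let $\chi_1,\dots,\chi_m$ be independent, each equal to $\phi_i$ with probability $\lambda_i/D$ for $i\in S$, and to $0$ otherwise. Put $\widetilde M=(D/m)\sum_l\chi_l\chi_l^\top$. Since $\E\widetilde M=M$ and $WM=W$,
\[
\E\big\|W(I-\widetilde M)Q^\sv\big\|_F^2=\E\big\|W(M-\widetilde M)Q^\sv\big\|_F^2\le\frac Dm\sum_{i\in S}\lambda_iv_i\|Q^\sv\phi_i\|^2\le\frac{2d\rho\epsilon^2}{m}.
\]
Fix an outcome for which the squared norm satisfies this bound. Let $U$ be spanned by $V^\sv$ and the eigenvectors of $\widetilde M$ with eigenvalue above $1/2$. As $\tr\widetilde M\le D$, we have $\dim U\le7J+2D$.

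Let $Q$ project onto $U^\perp$. Then $Q=Q^\sv Q$ and $Q(I-\widetilde M)Q\succeq Q/2$. So for each $i\le2n$ there is a unique $u_i\in U^\perp$ with $Q(I-\widetilde M)u_i=Q\phi_i$, and $\|u_i\|\le2\epsilon$. Define
\[
g_i'=\phi_i-(I-\widetilde M)u_i\in U,\qquad h_i=\frac{u_i}{2\epsilon},\qquad\Delta=2\epsilon\,W(I-\widetilde M)Q .
\]
Then $\|h_i\|\le1$, and by \eqref{eq:budget},
\begin{equation}\label{eq:varrep}
W\phi_i=Wg_i'+\Delta h_i,\qquad\|\Delta\|_F^2\le\frac{8d\rho\epsilon^4}{m}\le8m\delta^2 .
\end{equation}

\emph{The chart.} Let $g_i$ list the coordinates of $((I-Q^\sm)\psi_i,\ g_i')$ in a basis of $V^\sm\oplus U$, one basis being fixed for each such space. Its dimension is $p\le14J+4d$, so $pr\le14m$. Equations \eqref{eq:meanrep} and \eqref{eq:varrep} give \eqref{eq:chart}.

\emph{Counting.} Given the pool, the chart is determined by $J\in\{0,\dots,m\}$, by $D\in\{1,\dots,m\}$, and by the multisets of labels of the $\zeta_l$ and of the $\chi_l$. It depends on $S$, $b$, $W$ and $\lambda$ in no other way. Each multiset has $m$ elements from at most $4n+1$ labels. Let $\mathcal C_m$ consist of the first chart and of all charts with $p\le14m$ generated by such data. Then
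\[
|\mathcal C_m|\le1+m(m+1)\binom{4n+m}{m}^2\le1+m(m+1)(5\ee n/m)^{2m}\le\ee^{CmL}.\qedhere
\]
\end{proof}

\begin{proposition}[Perturbation]\label{prop:perturb}
Let $1\le m\le n$, and let $k_0,\sigma,k$ be as in \eqref{eq:k}. Let $\Pi,Z_0,Z$ be independent and distributed as in Step 5. Fix $e\in\R$, $z\in\R^r$ and vectors $f,h$ of norm at most one. Put
\[
v=\|z\|^2,\qquad\widetilde e=e-\sigma\ip{Z_0}f,\qquad\widetilde v=\|\Pi z+\sigma Zh\|^2-k\sigma^2\|h\|^2 .
\]
The event $1+\widetilde v<(1-\delta/8)(1+\widetilde e^{\,2})$ has probability at most $m/(2n)$ if $e^2\le v$. It has probability at least $1/2$ if $e^2>\max\{(1+\delta)v,1\}$.
\end{proposition}

\begin{proof}
Put $\nu=\sqrt{4L/k_0}\le\delta/140$. We use the Gaussian tail bound and the inequality $\Pr[|\chi_k^2-k|>2\sqrt{ku}+2u]\le2\ee^{-u}$ \citep{lm}, with $u=4L$. They show that each of the following fails with probability at most $2\ee^{-4L}$:
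\begin{align*}
\big|\|\Pi z\|^2-v\big|&\le4\nu v,&\sigma^2\big|\|Zh\|^2-k\|h\|^2\big|&\le4\nu,\\
\sigma|\ip{\Pi z}{Zh}|&\le\sqrt2\,\nu\|\Pi z\|,&\sigma|\ip{Z_0}f|&\le\sqrt2\,\nu .
\end{align*}
The total failure probability is at most $8\ee^{-4L}\le m/(2n)\le1/2$. Suppose all four hold. Then $\|\Pi z\|^2\le2v$, and so
\[
|\widetilde v-v|\le4\nu(1+v)+4\nu\sqrt v\le6\nu(1+v),\qquad|\widetilde e^{\,2}-e^2|\le2\sqrt2\,\nu|e|+2\nu^2\le2\nu(1+e^2).
\]
Both relative errors are at most $\delta/20$. Therefore
\[
(1-\delta/10)\,\frac{1+v}{1+e^2}\le\frac{1+\widetilde v}{1+\widetilde e^{\,2}}\le\frac1{1-\delta/10}\cdot\frac{1+v}{1+e^2}.
\]
If $e^2\le v$, the middle ratio is at least $1-\delta/10$, and the event does not occur. If $e^2>\max\{(1+\delta)v,1\}$, then $e^2-v\ge\delta e^2/2\ge\delta(1+e^2)/4$. The middle ratio is then at most $(1-\delta/4)/(1-\delta/10)<1-\delta/8$, and the event occurs.
\end{proof}

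\begin{proposition}[Size of the optimal value]\label{prop:opt}
Consider the variance-only program with $n\ge2$, and let $T_n=\max_iy_i^2/K(x_i,x_i)$.
\begin{enumerate}
\item[(i)] If $\mathcal X$ is compact and $K$ is continuous, then $\widehat d\le C_K$ and $\Opt\le C_KT_n$.
\item[(ii)] Under \textsf{[S1]} and \textsf{[S3]}, $\Opt\le Cn^{1/\tau}(\log n)^{1/\omega}$ with probability at least $1-n^{-10}$, where $C$ depends on the constants in these conditions.
\item[(iii)] For each $\tau>1$, there is a problem with $K(x,x)=1$ that satisfies \textsf{[S1]}--\textsf{[S3]} and has $\Opt\le n$ and $\E\,\Opt\ge c_\tau n^{1/\tau}$ for all $n$. In particular, no polylogarithmic bound holds with probability $1-n^{-10}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\phi_x$ be the normalized features. If $A_0\succeq0$ and $\ip{\phi_i}{A_0\phi_i}\ge1$ for all $i$, then $T_nA_0$ is feasible. Hence $\Opt\le T_n\tr A_0$. Also $\widehat d\le1\vee\tr(A_0M)\le\tr A_0$.

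(i) By compactness there is a finite set $\mathcal N$ such that every $x$ has $\ip{\phi_x}{\phi_{x'}}^2>1/2$ for some $x'\in\mathcal N$. Take $A_0=2\sum_{x'\in\mathcal N}\phi_{x'}\phi_{x'}^\top$.

(ii) Let $J=\lceil n^{1/\tau}\rceil$, let $P_J$ project onto $V_J$, and let $\mathcal I=\{i:\|P_J\phi_i\|^2<1/2\}$. Take $A_0=2P_J+\sum_{i\in\mathcal I}\phi_i\phi_i^\top$. The size of $\mathcal I$ is binomial with mean at most $2n\Lambda_J\le CJ$. By Chernoff's bound and a union bound in \textsf{[S3]}, with probability at least $1-n^{-10}$ we have both $|\mathcal I|\le C(J+\log n)$ and $T_n\le C(\log n)^{1/\omega}$.

(iii) Take $\mathcal X=\mathbb N$, $K(x,x')=\mathbf 1\{x=x'\}$, $\Pr[\bx=j]\propto j^{-\tau}$ and $\by=\pm1$. Then $\mu_j=\Pr[\bx=j]$, and $\Opt$ is the number of distinct covariates seen. Each $j\le n^{1/\tau}$ is seen with probability bounded below by a constant depending only on $\tau$.
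\end{proof}

\subsection{Proof of the Lower Bounds}\label{sec:lower}

We use two preliminary facts.

\emph{Padding.} Given a \emph{core} of $N\le n$ unit feature vectors, give each of them mass $1/(4n)$. Put the remaining mass on one more unit vector, orthogonal to the core. The extra point adds at most $1$ to $\Opt$. The compression of any minimizer to the span of the core is a minimizer for the core observations. The number $n'$ of core observations is binomial with mean $N/4$.

\emph{Negative association.} For a fixed number of i.i.d.\ draws, let $U_j$ indicate that covariate $j$ is unseen. Multinomial counts are negatively associated \citep{jp}. Hence $\E\prod_jF_j(U_j)\le\prod_j\E F_j(U_j)$ for nonnegative functions $F_j$ that are all nondecreasing or all nonincreasing. Splitting real weights $w_j$ by sign, and applying Cauchy--Schwarz and Hoeffding's lemma, we get
\begin{equation}\label{eq:na}
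\E\exp\Big(\sum_jw_j(U_j-\E U_j)\Big)\le\exp\Big(\frac14\sum_jw_j^2\Big).
\end{equation}

\paragraph{First Construction, and Part (b)}
Pad the core \eqref{eq:star}, with $s/(1-s)=\delta N$. By \eqref{eq:starsol}, $\Opt\le2+\delta N$. Every unseen core point has $\widehat\sv(j)\le(1+\delta)^{-2}$ and is missed. This also holds if no core point is seen, since then $\widehat\sv(j)=0$. By Markov's inequality, $n'\le N/2$ with probability at least $1/2$, and then
\begin{equation}\label{eq:first}
R\ge N/(8n).
\end{equation}
For part (b), take $N=\lfloor\min\{n,1/\delta,(n/\delta)^{1/(\tau+1)}\}\rfloor$. Then $\Opt\le3$. There are $N+1$ nonzero eigenvalues, all at most $1$. Of these, $N-1$ equal $s/(4n)\le\delta N/n\le N^{-\tau}$. Hence $\mu_j\le(2/j)^\tau$ for all $j$, and (b) follows.

\paragraph{Second Construction, and Part (a)}
Put $\Gamma_1=\min\{n,\rho/\delta\}$ and $\Gamma_2=\min\{n,\rho^2,\rho/\delta^2\}$. The minimum in (a) is at most $\Gamma_1+\Gamma_2$. The first construction with $N=\lfloor\min\{n,\rho/(2\delta)\}\rfloor$ has $\Opt\le\rho$, and \eqref{eq:first} gives $R\ge c\Gamma_1/n$. So we may assume $\Gamma_2>C_1\Gamma_1$ for a large absolute constant $C_1$. This forces $\Gamma_2>C_1\rho$, and it remains to prove $R\ge c\Gamma_2/n$.

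Let $q=\lfloor\Gamma_2/(72^2\rho)\rfloor\ge2$, $B=\lfloor\rho/q\rfloor$ and $\vartheta=1/(9\sqrt q)$. Then $\rho/2\le Bq\le\rho$ and $\delta\le\vartheta/8$. The core consists of $B$ mutually orthogonal copies, called blocks, of the vectors
\[
\phi_{ab}=(\mathbf u_a-\mathbf u_b)/\sqrt2,\qquad1\le a<b\le q .
\]
Its size $N=B\binom q2$ satisfies $c\Gamma_2\le Bq^2/4\le N\le n$. Within a block, let $P$ project $\R^q$ onto $\mathbf 1^\perp$. Using $P$ in every block is feasible, so the padded problem has $\Opt\le B(q-1)+1\le\rho$. Since $\sum_{a<b}\phi_{ab}\phi_{ab}^\top=(q/2)P$, every operator $A$ on the span of the core satisfies
\begin{equation}\label{eq:frame}
\tr A=\frac2q\sum_{j=1}^N\ip{\phi_j}{A\phi_j}.
\end{equation}
If $C_1$ is large, Chebyshev's inequality gives $N/8\le n'\le N/2$ with probability at least $0.99$. Condition on the positions and values of the observations outside the core, with $n'$ in this range. The core observations are then i.i.d.\ uniform, and the given solver induces a solver for them. Put $z_j=(1-\widehat\sv(j))_+\in[0,1]$. We bound the mean of the $z_j$ from below and a higher moment from above.

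\emph{The mean.} We perturb the identity by an adjacency matrix, as \citet{juhasz} did for the theta function of a random graph. In a block, let $U$ be the symmetric matrix with zero diagonal whose entry $U_{ab}$ indicates that $\phi_{ab}$ is unseen. Write $\E U=\pi_0(\mathbf 1\mathbf 1^\top-I)$, where $\pi_0\in[0,1]$. For a unit vector $x$ and $s\in\R$, \eqref{eq:na} gives $\E\exp(s\,x^\top(U-\E U)x)\le\ee^{s^2/2}$. A union bound over a $1/4$-net of the sphere, of size at most $9^q$, gives
\[
\Pr\big[\|U-\E U\|_{\rm op}>8\sqrt q\,\big]\le2\cdot9^q\ee^{-8q}<10^{-4}.
\]
Call a block \emph{bad} if this event occurs. With probability at least $0.99$, at most a quarter of the blocks are bad.

In a good block, $PUP=P(U-\E U)P-\pi_0P\succeq-9\sqrt q\,P$. So $P+\vartheta PUP$ is positive semi-definite, and its quadratic form at $\phi_{ab}$ equals $1-\vartheta U_{ab}$. Using this operator in the good blocks and $P$ in the bad ones is feasible. At least $N/2$ core points are unseen, and at least $N/4$ of them lie in good blocks. By \eqref{eq:frame} and optimality,
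\begin{equation}\label{eq:mean}
\frac1N\sum_jz_j\ge\frac1N\sum_j\big(1-\widehat\sv(j)\big)\ge\frac\vartheta4 .
\end{equation}

\emph{A higher moment.} For each integer $l\ge0$ with $2^l\vartheta\le1$, apply Theorem~\ref{thm:main}(a) to the $n'$ core observations, with $\xi=1/2$, inflation $2^l\vartheta$ and $t=l+6$. These bounds hold together with probability at least $0.99$. A point with $z_j>2^l\vartheta$ is missed at this inflation. Moreover $\widehat\rho\le2Bq$ and $n'\ge Bq^2/32$, so $\widehat\Psi/n'\le C4^{-l}$. Since $4^l\le81q$, we also have $t/n'\le C(l+6)4^{-l}$. Using $x\log(\ee/x)\le Cx^{3/4}$ on $(0,1]$, we obtain
\[
\frac1N\,\#\{j:z_j>2^l\vartheta\}\le C\,2^{-3l/2}.
\]
This is trivially true when $2^l\vartheta>1$. Summing over dyadic ranges gives $N^{-1}\sum_jz_j^{5/4}\le C\vartheta^{5/4}$.

Let $\varphi$ be the fraction of core points with $z_j>\vartheta/8$. By \eqref{eq:mean} and H\"older's inequality,
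\[
\frac\vartheta8\le\frac1N\sum_jz_j\mathbf 1\{z_j>\vartheta/8\}\le(C\vartheta^{5/4})^{4/5}\varphi^{1/5}.
\]
Hence $\varphi\ge c$. All these points are missed, because $\delta\le\vartheta/8$. So $R\ge cN/(4n)\ge c'\Gamma_2/n$ with probability at least $0.97$, which proves (a).

\paragraph{Part (c)}
Let $q\to\infty$ and $n=\lfloor q^2\log(q)/4\rfloor$. In $\R^q$, give mass $1/(2q)$ to each $\mathbf u_a$ and mass $1/(q(q-1))$ to each $\phi_{ab}$. The identity is feasible, so $\Opt\le q$. With probability tending to one every $\mathbf u_a$ is seen, and then $\Opt=q$.

For large $q$, each pair $\{a,b\}$ is unseen with probability at least $q^{-1/2}$. By negative association, the probability that some set of $\lceil q/2\rceil$ indices contains no unseen pair is at most
\[
2^q\exp\Big(-q^{-1/2}\binom{\lceil q/2\rceil}{2}\Big)\longrightarrow0 .
\]
Outside this event, a maximal matching of unseen pairs has at least $q/4$ edges. Let the solver return the identity plus the adjacency matrix of this matching. That matrix is positive semi-definite and has trace $q$. Its quadratic form is $0$ at the matched pairs and $1$ at every other covariate, so it is a minimizer. Its miscoverage is at least $1/(4q)$, which is of order $(q/n)\log(n/q)$. This completes the proof of Theorem~\ref{thm:lower}. \hfill$\square$

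\end{document}
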